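# Removing every spurious mean-field attractor of an associative memory with a finite Hebbian length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-Hebbian couplings between patterns presented at different times have been proposed as a way to erase unwanted memories. We ask how far this mechanism can go for a cyclic sequence of $P$ random binary patterns, when the coupling may depend on the time lag. For each sufficiently low positive temperature, we construct a learning window of finite length $d$, depending on the temperature but not on $P$. For every $P>2d$, its mean-field free energy has exactly $2P$ local minima, each with overlap above $0.9999$ with a stored pattern or its reverse. The Euclidean norm of the non-concurrent weights is at most $1/4$ of the concurrent weight. This is optimal within a factor of two: at low temperature and for $P\ge 6d+3$, every window with positive concurrent weight has spurious attractors if this ratio is at most $1/8$, or if the window is flat and long enough. At zero temperature, a suitable window and a small enough extensive load make the energy barrier per neuron from any configuration to a memory as small as desired.

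## Introduction

A memory should recall what it has stored and nothing else. The Hopfield network [1] also recalls mixtures of its patterns, and these far outnumber the patterns themselves [2–4]. Sleep has been suggested to weaken such false memories [5]. Models of this process usually correct the couplings using correlations of the network's activity or of the stored patterns [6].

Noise is another remedy. Mixtures are found to lose stability above a temperature of about $0.46$, where the retrieval overlap has fallen to $0.97$ [2]. Unequal pattern weights can lower this temperature [7]. In replica theory, crosstalk destroys three-pattern mixtures above a load of about $0.03$, but spin-glass states remain [8].

Jiang, Zhou, Hou, Wong and Huang [9] suggested a different mechanism. Extending models with neighboring-pattern couplings [10], they coupled all patterns up to $d$ steps apart with a common strength $\gamma$. They observed that a negative $\gamma$ removes some attractors while favoring oscillatory ones. This leaves open whether any learning window can remove all false memories without creating new ones.

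Here we show that, in the mean-field limit at any fixed low positive temperature, a window with lag-dependent signs can do so. We also show that a long flat window cannot, and we determine the necessary strength within a factor of two. The rule remains bilinear in the patterns, and its weights do not depend on them. We know of no earlier classification of all attractors for a window of this kind.

One step of the proof adapts a negative-curvature direction used by Qu *et al.* [11] for quartic objectives on tight frames. Another uses a slow phase twist in the spirit of Ref. [12]. The lower bound is an energy-barrier argument of Newman's type [3].

## Model

There are $N$ neurons $s_i=\pm1$ and $P$ patterns with independent uniform entries $\xi_i^\mu=\pm1$. Pattern indices are taken modulo $P$. A *window* consists of $c>0$ and real weights $\gamma_1,\dots,\gamma_d$, with $P>2d$. It defines the couplings

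$$
J_{ij}=\frac1N\sum_{\mu=1}^P\Big[c\,\xi_i^\mu\xi_j^\mu+\sum_{r=1}^d\gamma_r\big(\xi_i^{\mu+r}\xi_j^\mu+\xi_i^\mu\xi_j^{\mu+r}\big)\Big].\tag{1}
$$

The *flat* windows $\gamma_r=\gamma$ are those of Ref. [9].

Let $X$ be the circulant matrix with entry $c$ on the diagonal and $\gamma_r$ at cyclic distance $r$. In terms of the overlaps $M_\mu=N^{-1}\sum_i\xi_i^\mu s_i$, the energy $-\frac12\sum_{i\ne j}J_{ij}s_is_j$ equals $-\frac N2M^{\rm T}XM$ up to a constant. The eigenvalues of $X$ are $\Lambda(j/P)$, where $\Lambda(u)=c+2\sum_r\gamma_r\cos2\pi ru$. We denote the largest by $\Lambda_*$. The *strength* of the window is

$$
\eta=c^{-1}\Big(2\sum_r\gamma_r^2\Big)^{1/2}.
$$

## A statistical mechanics analysis

Let $\langle\cdot\rangle$ denote expectation, with $\xi$ uniform on $\{\pm1\}^P$. As $N\to\infty$ at fixed $P$, the overlaps range over

$$
\mathcal Z=\{\langle\xi\,m(\xi)\rangle:|m|\le1\}.
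$$

This convex set has support function $\langle|h\cdot\xi|\rangle$. It lies in the unit ball. It contains the ball of radius $1/\sqrt2$, by Szarek's inequality $\langle|h\cdot\xi|\rangle\ge\|h\|/\sqrt2$ [13].

At inverse temperature $\beta$, put $\psi(x)=\beta^{-1}\ln(2\cosh\beta x)$ and $\Psi(h)=\langle\psi(h\cdot\xi)\rangle$. The mean-field free energy on $\mathcal Z$ is

$$
f(M)=-\tfrac12M^{\rm T}XM+\sup_h\,[h\cdot M-\Psi(h)].\tag{2}
$$

The second term lies in $[-\beta^{-1}\ln2,\,0]$ and is absent at $\beta=\infty$. An *attractor* is a local minimum of $f$. It is *spurious* if $|M_\mu|<0.9$ for every $\mu$.

For finite $\beta$, the function $\Psi$ is smooth and strictly convex. Its Legendre transform therefore has infinite slope at the boundary of $\mathcal Z$ [14], and all attractors are interior. Stationary points obey

$$
M=\langle\xi\tanh(\beta h\cdot\xi)\rangle,\qquad h=XM.\tag{3}
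$$

The Hessian of $f$ there is $H^{-1}-X$, where $H=\nabla^2\Psi(h)$. When $X$ is positive definite, we write $A=X^{-1}$ and call a solution of Eq. (3) *weakly stable* if $H\preceq A$. Every attractor is then weakly stable.

Our windows are defined as follows. Choose a smooth odd function $\chi:\mathbb R\to[-1,1]$ that equals $1$ on $[\delta,\infty)$, and set

$$
V(u)=\chi\big(\sin(K\cos2\pi u)\big),\qquad c=1,\qquad \gamma_r=\frac14\int_0^1V(u)\cos(2\pi ru)\,du\quad(r\le d).\tag{4}
$$

Bessel's inequality gives $\eta\le1/4$. For suitable parameters every $\gamma_r$ is small, while $\Lambda$ switches rapidly between two plateaus at $5/4$ and $3/4$.

Informally, a recalled pattern produces a weak echo on many other patterns, which acts on the neurons as Gaussian noise. A single pattern tolerates this noise. A mixture has smaller local fields, amplifies its own echo, and becomes unstable. The upper plateau prevents the window from stabilizing new states spread over many patterns.

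## Results

We first describe the full set of attractors. All proofs are in the Supplemental Material.

**Theorem 1.** *There is an absolute constant $\beta_0$ with the following property. For every finite $\beta\ge\beta_0$, the parameters $\delta,K,d$ in Eq. (4) can be chosen so that, for every $P>2d$:*

1. *The free energy has exactly $2P$ attractors. There is one for each pattern $\mu$ and each sign, and it satisfies $\pm M_\mu>0.9999$.*
2. *At every other stationary point, the Hessian has a negative eigenvalue.*

The fraction of wrong neurons is thus below $5\times10^{-5}$. It is about $1.4\times10^{-2}$ when mixtures in the standard model are removed by heating.

We next give the obstruction. For odd $k\ge3$, define

$$
t_k=\sqrt{16+2\ln(k/3)},\qquad \eta_k=\frac{\sqrt3}{2t_k\sqrt k}.
$$

In particular, $\eta_3=1/8$.

**Theorem 2.** *Let $k\ge3$ be odd and $P\ge k(2d+1)$. Suppose that*

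$$
\eta\le\eta_k\max\{1,\Lambda_*/(4c)\},\tag{5}
$$

*and that $\beta c$ exceeds a constant depending only on $k$, with $\beta=\infty$ allowed.*

1. *If $\Lambda_*\le4c$, every majority mixture of $k$ signed patterns at mutual distances above $2d$ has its own spurious attractor nearby.*
2. *If $\Lambda_*\ge4c$, every global minimum of $f$ is spurious.*

*Condition (5) holds for every flat window with $d\ge(24/\eta_k)^2$. With $k=3$, it also holds in each of these cases:*

- *$\eta\le1/8$;*
- *$0\le\gamma_r\le c/256$ for all $r$;*
- *$|\gamma_r|\le c/64$ for all $r$, and $2\sum_r|\gamma_r|\le c$.*

Hence the infimum of the strengths that remove all spurious attractors, at low temperature and for large $P$, lies between $1/8$ and $1/4$. A long flat window of either sign has a spurious ground state, or else at least of order $P^k$ spurious attractors with $k$ of order $d/\ln d$.

The inequality $2\sum_r|\gamma_r|\le c$ is the condition for the patterns to be exact zero-temperature fixed points. Among windows with small individual weights, complete removal therefore requires anti-Hebbian terms and also requires giving up exact storage.

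The window in Theorem 1 must depend on the temperature. For any fixed window with $\Lambda(0)>0$ and any fixed odd $P\ge3$, the mixture of all patterns gives a spurious attractor once $\beta$ is large enough (Sec. F). The zero-temperature statement therefore concerns barrier heights. In that form it holds for finite networks at extensive load.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\varepsilon>0$, there are a window (4) and $\alpha>0$ such that, with probability tending to one as $N\to\infty$, uniformly in $2d<P\le\alpha N$:*

1. *Every configuration is joined by single-neuron flips to one with some $|M_\mu|\ge0.999$. Along this path, the energy never exceeds its initial value by more than $\varepsilon N$.*
2. *On every path of single-neuron flips from $\pm\xi^\mu$ to a configuration with $|M_\mu|\le0.9$, the energy rises at least $\varepsilon_0N$ above its initial value.*

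## Conclusion

With lag-dependent weights, the unlearning effect proposed in Ref. [9] can be made complete in mean field at any fixed low positive temperature. The required Hebbian length does not grow with the number of patterns.

Our proof uses compactness and gives no numerical value for that length. The optimal strength in $[1/8,1/4]$ remains open. It is also open whether a few large weights can combine exact storage with the absence of spurious attractors.

## Supplemental Material

Unmarked norms are Euclidean or operator norms. The $e_\mu$ are coordinate vectors, and $g$ is an independent standard Gaussian variable. Sections A–E prove Theorem 1.

### A. Choice of the window

For the window (4), write $X=I+U/4$. Define $D=\sum_\nu|A_{\mu\nu}|\operatorname{dist}(\mu,\nu)^2$, using cyclic distance.

**Lemma 1.** *There are windows (4) indexed by $n$, with $d\to\infty$, and numbers $\epsilon=\epsilon_n\to0$ with the following property. For each $P>2d$ there is a real circulant orthogonal projection $\Pi$ such that, uniformly in $P$,*

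$$
\|U\|\le1+\epsilon,\qquad \|U\Pi-\Pi\|\le\epsilon,\qquad \epsilon D\to0,
$$

$$
\max_{\mu,\nu}|U_{\mu\nu}|\to0,\qquad \|(2\Pi-I-U)e_\mu\|\to0.
$$

*Proof.* Let $F$ be continuous and $2\pi$-periodic, with mean $\bar F$. As $K\to\infty$, the Fourier coefficients of $F(K\cos2\pi u)-\bar F$ tend uniformly to zero. For $F(x)=e^{ijx}$, this follows from the Bessel-function bound $\sup_{r\in\mathbb Z}|J_r(x)|\le|x|^{-1/3}$ [15]. The general case follows by uniform approximation.

Take $\delta=1/n$. Apply this fact to $\chi(\sin x)$, which has mean zero, and to a continuous majorant of $\mathbf 1_{\{|\sin x|<\delta\}}$ with mean $O(\delta)$. We can then fix $K$ so that all $|\gamma_r|\le\delta$ and, for large $P$, only a fraction $O(\delta)$ of the modes $j$ satisfy $|\sin(K\cos(2\pi j/P))|<\delta$.

Let $\Pi$ project onto the modes where this sine is at least $\delta$. The function $V$ is even, and it has mean zero because $V(u+\frac12)=-V(u)$. So the eigenvalues of $U$ are $V_d(j/P)$, where $V_d$ is the Fourier partial sum of $V$. With $\epsilon=\sup|V-V_d|$, the two operator bounds hold, and

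$$
\|(2\Pi-I-U)e_\mu\|^2=P^{-1}\operatorname{tr}(2\Pi-I-U)^2=O(\delta+\epsilon^2).
$$

As $d\to\infty$, we have $V_d\to V$ in $C^4$. The Fourier coefficients of $1/(1+V_d/4)$ are therefore $O(r^{-4})$, uniformly in large $d$. The entries of $A$ are sums of these coefficients over residue classes modulo $P$. Hence $D$ stays bounded while $\epsilon\to0$, and it suffices to choose $d$ large for each $n$. ∎

Put $\bar\Pi=I-\Pi$. Since circulant matrices commute, Lemma 1 gives

$$
A\succeq\tfrac45-O(\epsilon),\qquad \|(A-\tfrac45)\Pi\|=O(\epsilon),\qquad (A-\tfrac43)\bar\Pi e_\mu\to0,\qquad (U^2-I)e_\mu\to0.
$$

It also gives $\Pi_{\mu\nu}-\frac12\delta_{\mu\nu}\to0$ uniformly.

### B. Expansions and first estimates

Fix a finite $\beta\ge1$. Constants in $O(\cdot)$ may depend on $\beta$. For $\|h\|\le2$, put $Y=h\cdot\xi$ and $\tau=\|h\|_\infty$, and define

$$
R=\langle\psi''(Y)\rangle,\quad \kappa=-\tfrac13\langle\psi^{(4)}(Y)\rangle,\quad \kappa'=-\tfrac13\langle\psi^{(6)}(Y)\rangle,\quad T_\mu=\langle\xi^\mu\psi'''(Y)\rangle.
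$$

Also put $\zeta=\nabla\Psi(h)-Rh$.

**Lemma 2.** *We have $H_{\mu\mu}=R$ and $T_\mu=O(|h_\mu|)$. Moreover, for $\mu\ne\nu$,*

$$
\zeta_\mu=\kappa h_\mu^3+O(|h_\mu|^5),\tag{S1}
$$

$$
H_{\mu\nu}=T_\mu h_\nu+O(|h_\mu||h_\nu|^3),\tag{S2}
$$

$$
H_{\mu\nu}=h_\mu h_\nu\big[-3\kappa+\kappa'(h_\mu^2+h_\nu^2)+O(h_\mu^4+h_\nu^4)\big].\tag{S3}
$$

*Proof.* For smooth $F$, Taylor expansion in $h_\nu\xi^\nu$ gives

$$
\langle\xi^\nu F(Y)\rangle=h_\nu\langle F'(Y)\rangle-\tfrac13h_\nu^3\langle F'''(Y)\rangle+O(|h_\nu|^5\|F^{(5)}\|_\infty).
$$

Taking $F=\psi'$ gives (S1). Taking $F=\psi'''$ gives $T_\mu=-3\kappa h_\mu+\kappa'h_\mu^3+O(|h_\mu|^5)$.

In $H_{\mu\nu}=\langle\xi^\mu\xi^\nu\psi''(Y)\rangle$, first average over $\xi^\mu$. The resulting function $\frac12[\psi''(x+h_\mu)-\psi''(x-h_\mu)]$ has derivatives of size $O(|h_\mu|)$. The same expansion then yields

$$
H_{\mu\nu}=h_\nu T_\mu-\tfrac13h_\nu^3\langle\xi^\mu\psi^{(5)}(Y)\rangle+O(|h_\mu||h_\nu|^5).
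$$

Finally, use $\langle\xi^\mu\psi^{(5)}(Y)\rangle=-3\kappa'h_\mu+O(|h_\mu|^3)$. ∎

For complex $v$ of bounded norm, summing (S3) gives

$$
v^*(H-R)v=3\kappa\sum_\mu h_\mu^2|v_\mu|^2+O\Big(|h\cdot v|^2+\tau^2|h\cdot v|+\sum_\mu\big(|h_\mu|^5|v_\mu|+h_\mu^4|v_\mu|^2\big)\Big).\tag{S4}
$$

Now take any sequence of weakly stable solutions for the windows of Lemma 1, with arbitrary $P>2d$. Since $\|M\|\le1$, we have $\|h\|\le2$. We pass to subsequences so that the bounded scalar quantities below converge.

By (S3), $H-R$ has bounded Hilbert–Schmidt norm. Weak stability gives $\operatorname{tr}\Pi H\le\operatorname{tr}\Pi A$. Dividing by $\operatorname{rank}\Pi\to\infty$, we obtain $\lim R\le4/5$.

Because $\psi''>0$ and $\langle Y^2\rangle\le4$, we also have $\lim R>0$. The inequality $\psi''(x)\ge\beta(1-\beta^2x^2)$, together with $\lim R\le 4/5$, shows that $\sigma=\lim\|h\|$ is positive.

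Equation (3) reads $(A-R)h=\zeta$, and $\|\zeta\|_1=O(1)$ by (S1). Testing against $\Pi e_\mu$ and $\bar\Pi e_\mu$ gives, uniformly in $\mu$,

$$
(\tfrac45-R)(\Pi h)_\mu=\tfrac12\zeta_\mu+o(1),\qquad(\tfrac43-R)(\bar\Pi h)_\mu=\tfrac12\zeta_\mu+o(1).\tag{S5}
$$

### C. States spread over many patterns are unstable

Suppose that $\tau\to0$. Then $Y$ converges in law to $\sigma g$. Gaussian integration by parts gives

$$
\lim\kappa=-\frac{\langle g\,\psi'''(\sigma g)\rangle}{3\sigma}>0.
$$

Put $Q=\sum_\mu h_\mu^4\le\tau^2\|h\|^2$. By (S1),

$$
h^{\rm T}(A-R)h=(\kappa+o(1))Q.\tag{S6}
$$

The product of $D\tau^2$ and $\epsilon/\tau^2$ tends to zero. Along a subsequence, one of the two factors does too.

**Case 1: $D\tau^2\to0$.** For $1\le\mu\le P$, define

$$
\varphi_\mu=\frac{2\pi}{\|h\|^2}\sum_{\nu\le\mu}h_\nu^2,\qquad v_\mu=h_\mu e^{i\varphi_\mu}.
$$

Up to the factor $\|h\|^2/2\pi$, the quantity $h\cdot v$ is a Riemann sum for $\int_0^{2\pi}e^{i\varphi}d\varphi=0$. Thus $h\cdot v=O(Q)$, and (S4) gives

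$$
v^*(H-R)v=(3\kappa+o(1))Q.
$$

The phase winds exactly once around the cycle. By the triangle inequality, $\sum_\mu|e^{i\varphi_{\mu+r}}-e^{i\varphi_\mu}|^2=O(r^2Q)$. Consequently,

$$
v^*Av-h^{\rm T}Ah=-\tfrac12\sum_{\mu,\nu}A_{\mu\nu}h_\mu h_\nu|e^{i\varphi_\mu}-e^{i\varphi_\nu}|^2=O(D\tau^2Q).
$$

Hence $v^*(A-R)v=(\kappa+o(1))Q$ by (S6). This contradicts $H\preceq A$.

**Case 2: $\epsilon/\tau^2\to0$.** Choose $\mu$ with $|h_\mu|=\tau$, and set

$$
w=\Pi e_\mu,\qquad t=\frac{h\cdot w}{\|h\|^2},\qquad v=w-th.
$$

The second relation in (S5) gives $(\bar\Pi h)_\mu\to0$, so $t\to0$. Thus $v_\mu\to1/2$ and $\|w\|^2\to1/2$. Since $h\cdot v=0$, (S4) gives

$$
v^{\rm T}(H-R)v\ge(\tfrac34\kappa-o(1))\tau^2.
$$

On the other hand, (S6) and $A\succeq\frac45-O(\epsilon)$ imply $\frac45-R\le(\kappa+o(1))\tau^2$. Using $\|\zeta\|=O(\tau^2)$, we find

$$
v^{\rm T}(A-R)v=(\tfrac45-R)\|w\|^2-2t\,w\cdot\zeta+t^2h\cdot\zeta+O(\epsilon)\le(\tfrac12\kappa+o(1))\tau^2.
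$$

This again contradicts $H\preceq A$. Therefore $\lim\tau>0$.

### D. Mixtures are unstable

**Limit equations.** Let $\hat e_j$ be the coordinate vector of the $j$th largest $|h_\mu|$, signed so that $h\cdot\hat e_j\ge0$. By diagonal extraction, $h\cdot\hat e_j\to a_j$ for every $j$, with $a_1>0$. Define $b\ge0$ by $b^2=\sigma^2-\|a\|^2$.

Apply the central limit theorem to the small coordinates. Jointly with any finite set of the signs $\xi_j=\xi\cdot\hat e_j$, the field $Y$ converges in law to

$$
Y_\infty=\sum_ja_j\xi_j+bg.
$$

We now write $R$ for its limit, and define

$$
\theta=\frac4{16-15R}\in(\tfrac14,1],\qquad \lambda=\frac{16-4\theta}{15}.
$$

These satisfy

$$
\tfrac45-R=\frac{4(1-\theta)}{15\theta},\qquad \tfrac43-R=\frac{4(1+\theta)}{15\theta},\qquad \frac\lambda R-1=\frac{1-\theta^2}{4\theta-1}.\tag{S7}
$$

Solving (S5) with $\Pi h+\bar\Pi h=h$ gives $h\cdot U\hat e_j\to\theta a_j$ and $\zeta\cdot\hat e_j\to(\lambda-R)a_j$. Hence

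$$
\langle\xi_j\psi'(Y_\infty)\rangle=\lambda a_j,\qquad \langle\psi''(Y_\infty)\rangle=R.\tag{S8}
$$

Any finite set of the vectors $\hat e_j,U\hat e_j$ is asymptotically orthonormal. Bessel's inequality therefore gives $b\ge\theta\|a\|>0$.

**The noise dominates all but two components.** We claim that

$$
\sum_{j\ge3}a_j^2\le b^2.\tag{S9}
$$

We may assume $a_3>0$. Let $q(x)=\langle\psi''(x+Y_\infty-a_3\xi_3)\rangle$. By (S8), $R=q(a_3)$ and $\lambda a_3=\int_0^{a_3}q$.

The function $q$ is a Gaussian of variance $b^2$ convolved with an even positive measure. Thus $q(x)e^{x^2/2b^2}$ is a positive mixture of hyperbolic cosines and is nondecreasing for $x\ge0$. With $y=a_3^2/\|a\|^2\le1/3$, it follows that

$$
\frac\lambda R\le E\Big(\frac{a_3^2}{b^2}\Big)\le E\Big(\frac y{\theta^2}\Big),\qquad E(z)=\int_0^1e^{z(1-t^2)/2}dt=\sum_{l\ge0}\frac{z^l}{(2l+1)!!}.\tag{S10}
$$

Suppose first that $\theta^2\le1/3$. For $0\le z<7$, the series gives $E(z)-1\le z/3+z^2/[15(1-z/7)]$. At $z=1/(3\theta^2)$, Eqs. (S7) and (S10) yield

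$$
\frac{1-\theta^2}{4\theta-1}\le\frac{105\theta^2+2}{45\theta^2(21\theta^2-1)}.
$$

We have $21\theta^2-1>3.9(4\theta-1)$, since the difference has negative discriminant. Hence

$$
175.5\,\theta^2(1-\theta^2)\le105\theta^2+2.
$$

This fails at $\theta^2=1/16$ and at $\theta^2=1/3$. By concavity in $\theta^2$, it fails throughout that interval.

Therefore $\theta^2>1/3$, and in particular $\theta>4/7$. Now use $E(z)\le(1-z/3)^{-1}$, valid for $0\le z<3$, in (S10). This gives

$$
\frac{1-\theta^2}{\theta(4-\theta)}=1-\frac R\lambda\le\frac y{3\theta^2}.
$$

Thus $1-\theta^2\le2y\le(a_1^2+a_2^2)/\|a\|^2$. So $\sum_{j\ge3}a_j^2\le\theta^2\|a\|^2\le b^2$, which proves (S9).

**The remaining field is unimodal.** Put $S=\sum_{j\ge3}a_j\xi_j$ and $Z=S+bg$. For $x\ge0$, the logarithmic derivative of the density of $Z$, multiplied by $b^2$, equals

$$
-x+\frac{\langle e^{-S^2/2b^2}S\sinh(xS/b^2)\rangle}{\langle e^{-S^2/2b^2}\cosh(xS/b^2)\rangle}.
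$$

The function $S\tanh(xS/b^2)$ increases with $|S|$, while $e^{-S^2/2b^2}$ decreases. Apply Chebyshev's association inequality under the law weighted by $\cosh(xS/b^2)$. It bounds the last display by

$$
-x+\frac{\langle S\sinh(xS/b^2)\rangle}{\langle\cosh(xS/b^2)\rangle}=-x+\sum_{j\ge3}a_j\tanh(xa_j/b^2)\le0,
$$

where the final step uses (S9).

So $Z$ is symmetric and unimodal, hence a mixture of centered uniform laws. Since $\psi''$ is even and strictly decreasing on $[0,\infty)$, the same holds for $p(x)=\langle\psi''(x+Z)\rangle$.

**The two largest components compete.** Suppose that $a_2>0$. Adding and subtracting the equations (S8) for $j=1,2$ gives

$$
\int_0^{a_1\pm a_2}p=\lambda(a_1\pm a_2).
$$

The mean of $p$ over $[0,x]$ is strictly decreasing in $x$. Hence $a_1=a_2$ and $p(0)>\lambda$.

Set $w=\hat e_1-\hat e_2$, $z=Uw$ and $v=w+\theta z$. Then $\|z\|^2\to2$, $\|z\|_\infty\to0$ and $h\cdot z\to0$. By (S2),

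$$
\sum_{\nu\ne\mu}H_{\mu\nu}z_\nu=O\big(|h_\mu|(|h\cdot z|+\|z\|_\infty)\big),
$$

so $(H-R)z\to0$. Also $w^{\rm T}Hw\to2p(0)$ and $w\cdot z\to0$. Therefore

$$
v^{\rm T}Hv\to2p(0)+2R\theta^2.
$$

However, $v=(1+\theta)\Pi w+(1-\theta)\bar\Pi w+o(1)$, so

$$
v^{\rm T}Av\to\tfrac45(1+\theta)^2+\tfrac43(1-\theta)^2=2\lambda+2R\theta^2.
$$

This contradicts $H\preceq A$. Thus $a_2=0$.

### E. The retrieval states

**Form of the solution.** Write $a=a_1$. Now $p(x)=\langle\psi''(x+bg)\rangle$, and $\lambda a=\int_0^ap>ap(a)=Ra$. Hence $\theta<1$, and $(A-R)^{-1}$ is uniformly bounded.

By (S1), $\zeta=(\lambda-R)a\hat e_1+o(1)$ in norm. By (S7), $(A-R)(\hat e_1+\theta U\hat e_1)=(\lambda-R)\hat e_1+o(1)$. It follows that

$$
h=a\hat e_1+bU\hat e_1+o(1),\qquad b=\theta a.\tag{S11}
$$

The pair $(a,\theta)\in(0,2]\times(\frac14,1)$ therefore solves two equations that depend only on $\beta$:

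$$
\lambda a=\langle\tanh(\beta a(1+\theta g))\rangle,\qquad R=\langle\psi''(a+\theta ag)\rangle.\tag{S12}
$$

**Size of the overlap.** Consider any solutions of (S12) as $\beta\to\infty$. On $[0,a]$, the density of $a+\theta ag$ is at least $c_1/a$, with $c_1>0$ absolute. So $4/5\ge R\ge c_1\tanh(\beta a)/a$, and $a$ stays away from zero. With $x=1/\theta$, every limit point satisfies

$$
\lambda a=\operatorname{erf}(x/\sqrt2),\qquad Ra=\sqrt{2/\pi}\,xe^{-x^2/2}.
$$

In particular $R>0$, so $1\le x<4$. Dividing the two equations gives $\lambda/R=E(x^2)$. By (S7),

$$
\frac{E(x^2)-1}{x^2}<\frac1{x(4-x)}.
$$

The left side is at least $1/3$, which excludes $1\le x\le3$. For $x\ge3$, its first five series terms sum to more than $3$, which excludes $3\le x\le3.9$. Hence $3.9<x<4$.

Since $\operatorname{erf}(3.9/\sqrt2)>0.9999$, there is an absolute $\beta_0\ge1$ such that every solution of (S12) with $\beta\ge\beta_0$ satisfies

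$$
\lambda a>0.9999,\qquad (a,b)\in B=[0.99,1.01]\times[0.24,0.26].
$$

By (S8), $\lambda a$ is the limiting overlap with the recalled pattern.

**Uniqueness.** Take any sequence $h=ae_\mu+bUe_\mu+o(1)$ with $(a,b)\in B$, whether or not it solves Eq. (3). Use (S2) for row and column $\mu$ of $H$, and (S3) for the other off-diagonal entries. This gives

$$
\limsup\|H\|\le p(a)+b|p'(a)|+b^2|p''(a)|.
$$

As $\beta\to\infty$, the right side tends uniformly on $B$ to $\sqrt{2/\pi}\,b^{-1}(x+x^2)e^{-x^2/2}<0.06$, where $x=a/b$. Enlarge $\beta_0$ so that it is below $1/2$.

Solutions of Eq. (3) are the stationary points of

$$
G(h)=\tfrac12h^{\rm T}Ah-\Psi(h).
$$

Consider two sequences of solutions of the form (S11) with the same $\hat e_1$. Since $B$ is convex, the Hessian $A-H$ of $G$ is eventually positive definite on the whole segment joining them. The two solutions must then coincide.

We have shown that every sequence of weakly stable solutions has a subsequence of the form (S11). So for all large $n$ and all $P>2d$, every weakly stable solution has an overlap above $0.9999$ in modulus, and there is at most one for each pattern and sign. Otherwise a sequence of counterexamples would contradict what precedes.

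Finally, $f$ has a global minimum. Its cyclic shifts and their reverses give $2P$ attractors. Every other stationary point fails weak stability, so its Hessian has a negative eigenvalue. This proves Theorem 1. ∎

### F. Proof of Theorem 2

Write $f_\infty(M)=-\frac12M^{\rm T}XM$. For odd $k$, a majority mixture has overlap vector

$$
M^0=m_k(\pm e_{\mu_1}\pm\dots\pm e_{\mu_k}),\qquad m_k=\frac{\langle|\xi^1+\dots+\xi^k|\rangle}k\ge\frac1{\sqrt{2k}}.
$$

**Lemma 3.** *Let $t\ge2$, $c'>0$ and $\rho=4te^{-t^2/2}$. If $M\in\mathcal Z$ and $\|M-M^0\|=\rho$, then*

$$
f_\infty(M)-f_\infty(M^0)\ge\rho\Big[\frac{c'm_k}t-\|(X-c')M^0\|-\frac{\Lambda_*\rho}2\Big].
$$

*Proof.* We can write $\Delta=M-M^0=-2\langle\xi\operatorname{sgn}(M^0\cdot\xi)\,w(\xi)\rangle$ with $0\le w\le1$. Put $\bar w=\langle w\rangle$. For a unit vector $v$ and $x>0$, Jensen's inequality gives

$$
\exp\big(x\langle w|v\cdot\xi|\rangle/\bar w\big)\le\langle e^{x|v\cdot\xi|}\rangle/\bar w\le2e^{x^2/2}/\bar w.
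$$

Optimizing in $x$ yields the level-one inequality [16],

$$
\|\Delta\|\le2\bar w\sqrt{2\ln(2/\bar w)}.
$$

The right side increases on $(0,1]$ and equals $\rho$ at $\bar w=\rho/2t$. Hence $\bar w\ge\rho/2t$. Since $k$ is odd,

$$
-M^0\cdot\Delta=2\langle w|M^0\cdot\xi|\rangle\ge2m_k\bar w\ge m_k\rho/t.
$$

Insert this into $f_\infty(M)-f_\infty(M^0)=-\Delta\cdot XM^0-\frac12\Delta^{\rm T}X\Delta$. ∎

**Part 1.** Take $c'=c$ and $t=t_k$. For patterns more than $2d$ apart, the vectors $(X-c)e_{\mu_j}$ have disjoint supports. Thus $\|(X-c)M^0\|=c\eta m_k\sqrt k$. The bracket in Lemma 3, divided by $cm_k/t$, is at least

$$
1-\frac{\sqrt3}2-24\sqrt2\,e^{-8}\frac{t_k^2}{\sqrt k}>0.02,
$$

because $t_k^2/\sqrt k\le16/\sqrt3$.

For large $\beta c$, this barrier exceeds $\beta^{-1}\ln2$. The minimum of $f$ on $\mathcal Z\cap\{\|M-M^0\|\le\rho\}$ is then attained off the sphere, so it is an attractor. It is spurious because $m_k+\rho\le\frac12+\rho<0.9$. Different mixtures give disjoint balls, since $2\rho<m_k$.

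**Part 2.** Here $c\le\Lambda_*/4$ and $c\eta\le\Lambda_*/32$. If $M\in\mathcal Z$ has $|M_\mu|\ge0.9$, its other coordinates have squared norm at most $0.19$. Hence

$$
M^{\rm T}XM\le c+c\eta+0.19\Lambda_*<0.48\Lambda_*.
$$

A top eigenvector of length $1/\sqrt2$ lies in $\mathcal Z$ and gives $M^{\rm T}XM=\Lambda_*/2$. For large $\beta c$, the entropy term cannot close this gap.

**Verification of (5).** A flat window has

$$
\Lambda(u)=c-\gamma+\gamma\,\frac{\sin((2d+1)\pi u)}{\sin\pi u}.
$$

For $\gamma\ge0$, take $u=0$. For $\gamma<0$, take $u=j/P$ with $(2d+1)u\in[\frac43,\frac53]$, which is possible because $P\ge3(2d+1)$. The ratio of sines is then at most $-0.16(2d+1)$.

In both cases $\Lambda_*\ge d|\gamma|/4$. Hence $\eta=\sqrt{2d}\,|\gamma|/c\le(24/\sqrt d)\,\Lambda_*/(4c)$, which gives (5) when $d\ge(24/\eta_k)^2$.

The case $\eta\le1/8$ is immediate. The other two cases follow from $c^2\eta^2\le2\max_r|\gamma_r|\sum_r|\gamma_r|$, which gives $\eta\le\frac18\sqrt{\Lambda_*/(4c)}$ and $\eta\le\frac18$, respectively. ∎

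For the remark preceding Theorem 3, apply Lemma 3 with $M^0=m_P(1,\dots,1)$ and $c'=\Lambda(0)$. The middle term vanishes, so the bracket is positive for large $t$.

### G. Proof of Theorem 3

Choose $\beta\ge\beta_0$ and a small $\omega>0$ with $7\omega+\beta^{-1}\ln2\le\varepsilon$. Take a window from the proof of Theorem 1, with $X$ positive definite and $\|X\|\le1.3$. Write $\xi_i=(\xi_i^\mu)_\mu$.

For a unit vector $h$, the variables $|h\cdot\xi_i|$ are independent and uniformly sub-Gaussian. Take a union bound over a net of size $(C/\omega)^P$. For small enough $\alpha$, with probability tending to one,

$$
\Big|\frac1N\sum_i|h\cdot\xi_i|-\langle|h\cdot\xi|\rangle\Big|\le\omega\|h\|\quad\text{for all }h.\tag{S13}
$$

The estimate extends from the net because both terms are seminorms in $h$. On this event, every overlap vector lies within $\omega$ of $\mathcal Z$.

**Part 1.** Every configuration and every $h$ satisfy

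$$
f_\infty(M)\le\tfrac12h^{\rm T}Ah-h\cdot M,\tag{S14}
$$

with equality at $h=XM$. Call a configuration *aligned* with $h$ if $s_i\,h\cdot\xi_i\ge0$ for all $i$. The right side of (S14) then equals

$$
G_N(h)=\tfrac12h^{\rm T}Ah-\frac1N\sum_i|h\cdot\xi_i|.
$$

Start from any configuration. Let $E_0=f_\infty(M)\le0$ and $h^0=XM$, so that $\|h^0\|\le2$. Align the neurons with $h^0$ one at a time. Each flip lowers the right side of (S14), so the energy per neuron stays at most $E_0$. At the end, $G_N(h^0)\le E_0$, and hence $G(h^0)\le E_0+2\omega$.

Let $\Omega$ be the component of the open set $\{G<E_0+3\omega\}$ that contains $h^0$. It lies in the ball of radius $4$, because $G(h)\ge\|h\|^2/2.6-\|h\|-1$. The minimum of $G$ on its closure is attained inside $\Omega$. The minimizer $h^*$ is weakly stable, so by Sec. E it is one of the $2P$ retrieval solutions.

Join $h^0$ to $h^*$ by a polygonal path in $\Omega$. Keep the configuration aligned by flipping neurons, one at a time, when their fields vanish. By (S13) and (S14), the energy per neuron never exceeds $E_0+7\omega+\beta^{-1}\ln2\le E_0+\varepsilon$.

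Up to a global sign, $\langle\tanh(\beta\xi^\mu\,h^*\cdot\xi)\rangle>0.9999$ for some $\mu$. So the event $\xi^\mu\,h^*\cdot\xi>0$ has probability above $0.9999$. Hoeffding's inequality and a union bound over the $2P$ deterministic vectors $h^*$ show that the final overlap is at least $0.999$ in modulus, with probability tending to one.

**Part 2.** Apply Lemma 3 with $k=1$, $c'=1$ and $t=3.5$, so that $\rho\approx0.0306$. Since $\eta\le1/4$ and $\Lambda_*\le1.3$, the value of $f_\infty$ at every point of $\mathcal Z$ at distance $\rho$ from $\pm e_\mu$ exceeds $f_\infty(e_\mu)$ by more than $4\times10^{-4}$.

The overlap vector of $\pm\xi^\mu$ has norm at most $1+\omega$, so it is within $\sqrt{3\omega}$ of $\pm e_\mu$. One flip moves the overlap vector by $2\sqrt P/N\to0$. By convexity of $\mathcal Z$, a path that reaches $|M_\mu|\le0.9$ must pass within $O(\omega)+o(1)$ of one of the points just described. Taking $\omega$ small gives the claim with $\varepsilon_0=3\times10^{-4}$. ∎
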